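# How Far Beyond Structural Causal Models? Realizing Causal Constraints Models as Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Constraints Models (CCMs) were introduced because Structural Causal Models (SCMs) cannot describe the equilibria of every dynamical system. In this work, we answer the converse question: which CCMs describe the equilibria of some dynamical system, possibly with latent variables? For linear systems without sustained oscillation or exponential growth, they are exactly the limits of linear SCMs with positive principal minors. For nonlinear systems, every CCM with unique solutions occurs, subject only to a regularity condition that we determine exactly. A single latent variable always suffices, and in general it cannot be omitted. We also realize every CCM with polynomial solutions by a polynomial system at exponentially stable equilibria.

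## 1 INTRODUCTION

A dynamical system with $p$ variables has $p$ equations of motion, but $2^p$ possible intervention targets. An SCM describes all these experiments by $p$ structural equations. Blom et al. (2019) showed that this can fail when equilibria depend on initial conditions. They introduced CCMs and proved that every dynamical system has one.

A CCM may prescribe unrelated outcomes for different targets. Since all outcomes of a dynamical system come from one vector field, one might expect a much smaller class of models to be enough. We determine this class for linear and for nonlinear dynamics.

For linear dynamics the expectation is correct: passing from SCMs to equilibrium CCMs amounts to taking a closure (Theorem 4). For nonlinear dynamics it fails as soon as one variable is latent. Any $2^p$ smooth systems, one for each target, can be spliced into a single system (Theorem 1). This leads to a complete characterization of equilibrium CCMs (Theorem 2).

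Earlier work mostly goes from dynamics to causal models. Mooij et al. (2013) and Bongers et al. (2018) derive SCMs from differential equations, and Hyttinen et al. (2012) and Rubenstein et al. (2017) do so for stable linear recursions. Peters and Halpern (2021) show that CCMs are as expressive as arbitrary assignments of outcomes to interventions, which leaves open which assignments occur at equilibrium. Mooij (2026) studies a graphical class that lies between SCMs and CCMs. We are not aware of an earlier converse to the representation theorem of Blom et al. (2019).

Our methods have precedents in control theory. Agrachev and Caponigro (2009) realize one prescribed diffeomorphism by time-dependent feedback, and Agrachev et al. (2016) steer ensembles of systems by Lie brackets. Here a single field must produce $2^p$ prescribed long-run behaviours. Sign conditions on principal minors are classical in stability theory (Fisher and Fuller, 1958; Niederlinski, 1971). Those results concern nonsingular matrices, whereas the models that go beyond SCMs lie on the singular boundary.

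We allow every variable to influence every other. Realization on a prescribed graph is not considered.

### 1.1 CAUSAL CONSTRAINTS MODELS

Let $\mathcal I=\{1,\dots,p\}$ index real endogenous variables $x$, and let $e\in\mathbb R^m$ be the value of the exogenous variables. For a target $I\subseteq\mathcal I$, we write $U=\mathcal I\setminus I$ for the *free* variables. We treat every value of $e$, so no null sets are involved.

A CCM is a family of triples $(f_k,c_k,A_k)$, consisting of a measurable function, a constant and a set of targets. A *solution* under $\mathrm{do}(I,\xi)$ is a point $x$ with $x_I=\xi$ and $f_k(x,e)=c_k$ whenever $I\in A_k$.

**Definition 1.** A CCM is *determinate* if it has at most one solution for every $I,\xi,e$, and exactly one when $I=\mathcal I$. Its *solution maps*
$$g_I:D_I\to\mathbb R^U,\qquad D_I\subseteq\mathbb R^I\times\mathbb R^m,$$
send $(\xi,e)$ to the free part of the solution, where this exists. It is *total* if every $D_I$ is the whole space.

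We identify CCMs that have the same solution maps. Any Borel maps $g_I$ on Borel domains, for $I\ne\mathcal I$, define a determinate CCM: take one constraint for each graph, active under $I$ only.

### 1.2 DYNAMICAL SYSTEMS

A *system with $\ell$ latent variables* has the form
$$\dot z=f(z,e),\qquad z(0)=a(e),\qquad z=(x,h)\in\mathbb R^p\times\mathbb R^\ell,$$
with $f$ locally Lipschitz and $a$ continuous. Thus $e$ may contain initial conditions as well as parameters. The intervention $\mathrm{do}(I,\xi)$ holds $x_I$ at $\xi$ for all time. Latent variables are never targeted, as in Remark 1 of Blom et al. (2019). All intervened trajectories are required to exist for $t\ge0$. Smooth means $C^\infty$.

**Definition 2.** A system *realizes* a determinate CCM if, under every $\mathrm{do}(I,\xi)$, the trajectory $x_U(t)$ converges exactly when $(\xi,e)\in D_I$, and its limit is then $g_I(\xi,e)$.

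Every system realizes exactly one determinate CCM, so determinacy is no restriction for our question. In all our constructions, the latent variables converge whenever the observed ones do.

## 2 CCMs AS DYNAMICAL SYSTEMS

Without latent variables, the outcomes for different targets do constrain each other.

**Example 1.** Let $p=3$ and $m=0$. Consider the total CCM in which $x_3=\xi_1$ under the target $\{1\}$, and $x_3=\xi_1+1$ under the target $\{1,2\}$. In all other cases the free variables are zero.

Suppose that a system without latent variables realizes it, with $x_3(0)=a$. Under $\mathrm{do}(x_1=a)$ the system converges to $(a,0,a)$, so $f_3(a,0,a)=0$. Under $\mathrm{do}(x_1=a,x_2=0)$, the variable $x_3$ therefore stays at $a$. It should converge to $a+1$, a contradiction. ∎

We now show that one latent variable removes every obstruction of this kind.

## 3 FROM CCM TO ODE

Moving a free variable back and forth can leave a trace on other variables, while a targeted variable does not move at all. We use this to build transformations that act under one target only.

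### 3.1 MOVES AND WORDS

Write $w=(x,e)$. All maps and flows below leave $e$ unchanged.

**Definition 3.** A *move of $i$* is a smooth map $\varphi$ of $\mathbb R^{p+m}$ that changes only $x_i$ and satisfies
$$\partial\varphi_i/\partial x_i>0,\qquad |\varphi|:=\sup_w|\varphi(w)-w|<\infty .$$
A *word* $W$ is a formal product of finitely many moves, and $|W|$ is the sum of their sizes. For $V\subseteq\mathcal I$, the map $W[V]$ is obtained by deleting the moves of variables outside $V$ and composing the rest.

A move is a diffeomorphism, and its inverse is a move of the same size. The operation $W\mapsto W[V]$ respects products and inverses.

The next proof combines two familiar devices: nested commutators that become trivial when a letter is deleted (see Demaine et al., 2014), and infinite repetition (Mather, 1971).

**Lemma 1.** *Let $J\subseteq\mathcal I\setminus\{i\}$ and $R,\eta>0$. There is $\gamma>0$ with the following property. Let $\varphi$ be a move of $i$ with $|\varphi|<\gamma$ that is the identity wherever $|x_j|\ge R$ for some $j\in J$. Then there is a word $W$ with $|W|<\eta$ and*
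$$W[V]=\begin{cases}\varphi& \text{if } J\cup\{i\}\subseteq V,\\ \mathrm{id}&\text{otherwise.}\end{cases}$$

*Proof.* We use induction on $|J|$. If $J=\emptyset$, take $W=\varphi$ and $\gamma=\eta$. Otherwise choose $j\in J$, let $\tau$ translate $x_j$ by $\delta=\eta/4$, and put
$$\psi=\cdots(\tau^3\varphi\tau^{-3})(\tau^2\varphi\tau^{-2})(\tau\varphi\tau^{-1}).$$
The $k$th factor is a move of $i$ that is the identity unless $|x_j-k\delta|<R$. All factors preserve $x_j$, so the product is locally finite. Hence $\psi$ is a move of $i$ with $|\psi|\le(2R/\delta+1)|\varphi|$. It is the identity wherever $|x_k|\ge R$ for some $k\in J\setminus\{j\}$, and it satisfies $\tau^{-1}\psi\tau=\psi\varphi$.

If $\gamma$ is small enough, induction gives a word $W'$ for $\psi$ and $J\setminus\{j\}$ with $|W'|<\eta/4$. Set
$$W=W'^{-1}\tau^{-1}W'\tau,$$
so that $|W|<\eta$. If $J\cup\{i\}\subseteq V$, then $W[V]=\psi^{-1}\tau^{-1}\psi\tau=\varphi$. If $j\notin V$, the two translations are deleted and the remaining factors cancel. In all other cases $W'[V]=\mathrm{id}$ and the translations cancel. ∎

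**Lemma 2.** *Let $v$ be a smooth, compactly supported vector field whose components outside $U\neq\emptyset$ vanish. Let $\Phi_t$ be its flow and $\eta>0$. For all large $N$ there is a word $W$ with $|W|<\eta$, $W[U]=\Phi_{1/N}$, and $W[V]=\mathrm{id}$ for every $V\ne U$.*

*Proof.* We first factor $\Phi=\Phi_{1/N}$ into moves, as in Rudin (1976, Theorem 10.7). Let $\Psi_k(w)$ be $w$ with its first $k$ coordinates replaced by those of $\Phi(w)$. For large $N$ we have $\sup\|D\Phi-\mathrm{Id}\|\le1/2$. Each $\Psi_k$ is then the identity plus a contraction, and hence a diffeomorphism.

The map $\varphi_i=\Psi_i\Psi_{i-1}^{-1}$ changes only $x_i$, by at most $\sup|v|/N$. It is a diffeomorphism that equals the identity outside the support of $v$, so it is a move. We have $\Phi=\varphi_p\cdots\varphi_1$, with $\varphi_i=\mathrm{id}$ for $i\notin U$.

Fix $i\in U$. For large $N$ and each $K\subseteq\mathcal I\setminus U$, Lemma 1 gives a word $W_K$ for $\varphi_i$ and $J=(U\cup K)\setminus\{i\}$, of size less than $\eta/(p2^p)$. At $V$, the word $\prod_KW_K^{(-1)^{|K|}}$ acts as the power of $\varphi_i$ with exponent
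$$\sum_{K:\,U\cup K\subseteq V}(-1)^{|K|}=\mathbf 1_{\{V=U\}} .$$
Multiplying these words in the order of the factorization gives $W$. ∎

### 3.2 SPLICING DYNAMICAL SYSTEMS

The latent variable will serve as a clock that runs through an infinite sequence of words.

**Proposition 1.** *For each nonempty $U$, let $v^U_1,v^U_2,\dots$ be fields as in Lemma 2. Let $y^U(\sigma)$ be the trajectory that follows $v_n^U$ for $\sigma\in[n-1,n]$. There are a smooth system with one latent variable and an increasing bijection $\sigma(t)$ of $[0,\infty)$ such that, under every target $I\ne\mathcal I$,*
$$x(t)-y^U(\sigma(t))\to0 .$$
*This holds for every $e$ and every common starting point $x(0)=y^U(0)$.*

*Proof.* For each $n$, apply Lemma 2 to all the fields $v_n^U$, with $\eta=2^{-p}/n$ and a common $N_n\ge n\max_U\sup|v_n^U|$. Let $W_n$ be the product of the resulting words. Then $|W_n|<1/n$, and for every nonempty $U$ the map $W_n[U]$ is the flow of $v^U_n$ for time $1/N_n$.

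Divide $[n-1,n]$ into $N_n$ equal blocks. In each block, perform the moves of $W_n$ from right to left, on consecutive subintervals. A move $\varphi$ of $i$ is performed by
$$\varphi_\sigma=\mathrm{id}+\theta(\sigma)(\varphi-\mathrm{id}),$$
where $\theta$ increases smoothly from $0$ to $1$ and is constant near the ends of the subinterval. Every $\varphi_\sigma$ is a move. This path is therefore generated by the smooth field $(\partial_\sigma\varphi_\sigma)\circ\varphi_\sigma^{-1}$, which has only an $i$th component. Together these fields form a smooth field $F(\sigma,w)$, which we extend by zero to $\sigma\le0$.

Under the target $I$, the equation $dX/d\sigma=F(\sigma,X,e)$ skips exactly the moves of variables in $I$. Hence $X=y^U$ at the end of every block. Within a block of $[n-1,n]$, each of the two moves by at most $1/n$. Thus $|X-y^U|\le2/n$ on $[n-1,n]$.

It remains to make the equation autonomous. Choose smooth functions $\beta_n\ge0$ with compact support in $(0,\infty)$ and no common zero there. Choose $c_n>0$ so small that $c_n\beta_n(h)$ and $c_n\beta_n(h)F(-\log h,w)$ have all derivatives of order at most $n$ bounded by $2^{-n}$ for $|w|\le n$. With $\lambda=\sum_nc_n\beta_n$, the system
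$$\dot x=\lambda(h)F(-\log h,x,e),\qquad \dot h=-\lambda(h)h,\qquad h(0)=1,$$
extended by zero to $h\le0$, is smooth. Since $\lambda>0$ on $(0,\infty)$, the clock $h(t)$ decreases to $0$. The function $\sigma(t)=-\log h(t)$ satisfies $\dot\sigma=\lambda(h)$, so $x(t)=X(\sigma(t))$. ∎

**Theorem 1.** *For each target $I$, let $\mathcal D^I$ be a smooth system on the observed variables whose trajectories under $I$ exist for all $t\ge0$, from every starting point. There is a smooth system $\mathcal D$ with one latent variable such that, for all $I,\xi,e$ and all initial values of $x_U$:*

- *the observed trajectories of $\mathcal D_{\mathrm{do}(I,\xi)}$ and $\mathcal D^I_{\mathrm{do}(I,\xi)}$ have the same accumulation points as $t\to\infty$;*
- *one converges if and only if the other does.*

*Proof.* Let $f^I$ be the field of $\mathcal D^I$, with its components in $I$ set to zero. Take smooth, compactly supported $\chi_n$ with values in $[0,1]$, equal to $1$ for $|w|\le n$. Apply Proposition 1 to $v_n^U=\chi_nf^I$.

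Then $y^U(\sigma)$ is the trajectory of $f^I$ at a time $r(\sigma)$, where $r$ is continuous and nondecreasing. If $r$ were bounded, $y^U$ would stay in a compact set. We would then have $r'=1$ for large $\sigma$, a contradiction. So $y^U$ traverses the whole trajectory of $f^I$, and both claims follow. ∎

The spliced system inherits the full dependence on initial conditions without storing a copy of them. The latent variable cannot be dropped, since Example 1 is obtained by splicing the systems $\dot x_U=g_I(x_I)-x_U$.

### 3.3 EQUILIBRIUM CCMs

A set is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed sets. A map is of *Baire class one* if it is a pointwise limit of continuous maps on its domain.

**Theorem 2.** *For a determinate CCM, the following are equivalent.*

1. *It is realized by a system with some number of latent variables.*
2. *Every $D_I$ is $F_{\sigma\delta}$ and every $g_I$ is of Baire class one.*
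3. *It is realized by a smooth system with one latent variable, whatever the initial values of the observed variables.*

*Proof.* Clearly 3 implies 1. Under 1, the state $x(t)$ depends continuously on $(\xi,e)$. Then 2 follows from $g_I=\lim_nx_U(n)$ and
$$D_I=\bigcap_k\bigcup_n\bigcap_{t,t'\ge n}\{(\xi,e):|x(t)-x(t')|\le1/k\}.$$

Assume 2, fix $I\neq\mathcal I$ and write $u=(x_I,e)$. By Lemma 4 in the supplementary material, there are smooth maps $G_n(u)$ that converge to $g_I$ on $D_I$ and fail to converge elsewhere. Put
$$R_n=n+\max\{|G_k(u)|:k\le n,\ |u|\le n\}.$$
Take a smooth, compactly supported $\chi_n\ge0$ that equals $1$ where $|u|\le n$ and $|x_U|\le R_n$. Let $v_n^U$ have free components
$$\log(2nR_n)\,\chi_n(x,e)\,\bigl(G_n(u)-x_U\bigr).$$

During $[n-1,n]$, the free part $y$ of $y^U$ moves along a segment towards $G_n(u)$. It therefore stays in the convex hull of $y(0),G_1(u),\dots,G_n(u)$. For $n\ge\max(|u|,|y(0)|)$ we have $\chi_n=1$ on this hull, and hence $|y(n)-G_n(u)|\le1/n$. Between consecutive integer times, $y$ lies on the segment joining its values at those times. So $y$ converges exactly when $G_n(u)$ does, and to the same limit. Proposition 1 now gives 3. ∎

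Condition 2 concerns each target separately. There is thus no law relating different targets that holds for all equilibria with a latent variable.

### 3.4 POLYNOMIAL SYSTEMS

The preceding systems come to rest because their clock stops. With more latent variables, this degeneracy can be avoided.

**Theorem 3.** *Every total CCM with polynomial solution maps is realized by a polynomial system with $p+1$ latent variables, whatever the initial values of the observed variables. For all $I,\xi,e$, the intervened system converges to a fixed point at which every eigenvalue of its Jacobian, in the free and latent variables, equals $-1$.*

*Proof.* Let $r\ge1$ bound the degrees of the solution maps. Introduce latent variables $c,y_1,\dots,y_p$, with $c(0)=0$ and $y_j(0)=1$. Abbreviate $d_j=y_j-cx_j$ and
$$G_j=\sum_{J\not\ni j}\ \prod_{i\in J}d_i\prod_{k\notin J}(1-d_k)\ g_{J,j}(x_J,e),$$
$$F_j=1+(1-d_j)^2\bigl(G_j-x_j-1-d_jx_j^{2r+1}\bigr).$$
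The system is
$$\dot x_j=F_j,\qquad \dot y_j=(1-c)x_j+c(F_j-d_j),\qquad \dot c=1-c .$$

Under any intervention, $d_j(0)=1$ and $\dot d_j=c(F_j-d_j-\dot x_j)$. For $j\in I$, the right-hand side has the factor $1-d_j$, so $d_j\equiv1$. For $j\in U$ it equals $-cd_j$, so $d_j$ equals
$$\delta(t)=\exp\Bigl(-\int_0^tc\Bigr)\le\exp(1-t).$$

For $j\in U$ we therefore have $G_j=g_{I,j}(\xi,e)+\delta R_j$, where $R_j$ is a polynomial in $(\delta,x_U)$ of degree at most $r$ in $x_U$. Hence
$$\dot x_j=\delta(2-\delta)+(1-\delta)^2\bigl[(g_{I,j}-x_j)+\delta(R_j-x_j^{2r+1})\bigr].$$
If $|x_j|=\max_{k\in U}|x_k|$ exceeds a constant depending on $(\xi,e)$, both terms in the square bracket have the sign opposite to $x_j$. Above this constant, the maximum grows at rate at most $2\delta$, which is integrable. The trajectory is thus bounded and exists for all time. It follows that $\dot x_j=g_{I,j}-x_j+O(\delta)$, so $x_j\to g_{I,j}(\xi,e)$.

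At the limit, $c=1$, $d_I=1$ and $d_U=0$. In the coordinates $(c,d,x_U)$, the Jacobian there is lower triangular with diagonal entries $-1$. ∎

These equilibria are unchanged by small perturbations of the initial state. Arbitrary polynomial causal semantics can therefore arise from the choice of a basin of attraction, without any constant of motion.

## 4 LINEAR SYSTEMS

We now consider systems
$$\dot z=Az+Ce,\qquad z(0)=Ke .\tag{1}$$
Let $L$ index the latent variables and write $Z=U\cup L$. We call (1) *damped* if, for every target, all nonzero eigenvalues of $A_{ZZ}$ have negative real part. This allows constants of motion and unbounded drift. It includes the linear systems that are structurally semistable on the whole state space, in the sense of Blom et al. (2019).

A *P-matrix* is a real matrix with positive principal minors. We call a linear SCM $x=Bx+\Gamma e$, with $B_{jj}=0$, *positive* if $\mathrm{Id}-B$ is a P-matrix. Multiplying rows by positive numbers, we may write such a model as $Tx=Ne$ with $T$ an arbitrary P-matrix. Its solution maps are
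$$(\xi,e)\mapsto T_{UU}^{-1}(N_Ue-T_{UI}\xi).\tag{2}$$

**Definition 4.** Positive linear SCMs with solution maps $g_I^n$ *converge* to a determinate CCM if, for every $I$, we have $g_I^n(u)\to g_I(u)$ for $u\in D_I$ and $|g_I^n(u)|\to\infty$ for $u\notin D_I$.

For total CCMs, this is ordinary convergence of the matrices in (2).

**Theorem 4.** *A determinate CCM is realized by a damped linear system with finitely many latent variables if and only if it is a limit of positive linear SCMs.*

We prove the two directions in turn.

### 4.1 FROM ODE TO SCMs

Necessity follows from discounted time averages, a device familiar from dynamic programming (Blackwell, 1962).

**Lemma 3.** *Let (1) be damped and $s>0$. Eliminating the latent variables from $(s\,\mathrm{Id}-A)z=(C+sK)e$ gives a positive linear SCM $T(s)x=N(s)e$. As $s\downarrow0$, these SCMs converge to the CCM realized by (1).*

*Proof.* The matrix $T(s)$ is a Schur complement, so
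$$\det(s\,\mathrm{Id}-A_{ZZ})=\det(s\,\mathrm{Id}-A_{LL})\,\det T(s)_{UU}.\tag{3}$$
Both characteristic polynomials are real and monic, and have no positive roots. Hence $T(s)$ is a P-matrix.

Under $\mathrm{do}(I,\xi)$, dampedness implies that $z(t)$ is a polynomial plus an exponentially decaying term. Put
$$\hat z(s)=s\int_0^\infty\exp(-st)\,z(t)\,dt .$$
Then $\hat x_I=\xi$. Integration by parts shows that $\hat z$ satisfies the rows in $Z$ of $(s\,\mathrm{Id}-A)\hat z=(C+sK)e$. So $\hat x(s)$ is the solution of the intervened SCM.

If the polynomial part of $x(t)$ is $\sum_ka_kt^k$, then $\hat x(s)=\sum_kk!\,a_ks^{-k}+O(s)$. When $a_k=0$ for all $k\ge1$, both $x(t)$ and $\hat x(s)$ tend to $a_0$. Otherwise both tend to infinity in norm. ∎

**Example 2.** Let $\dot x_1=x_2-x_1$ and $\dot x_2=x_1-x_2$, with $x(0)=e$. The single-variable interventions force the structural equations $x_1=x_2$ and $x_2=x_1$. These do not determine the observed equilibrium $x_1=x_2=(e_1+e_2)/2$, so the CCM is not an SCM. It is the limit of the SCMs
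$$x_1=\frac{x_2+se_1}{1+s},\qquad x_2=\frac{x_1+se_2}{1+s}.$$ ∎

**Remark 1.** The equations $f_j(x)+s(x_j(0)-x_j)=0$ also explain the activation sets in the nonlinear enzyme reaction of Blom et al. (2019). In their notation, the equations for $C$ and $E$ imply $C+E=c_0+e_0$. Those for $S$ and $E$ imply
$$S-E=s_0-e_0+(k_0-k_2C)/s .$$
Under $\mathrm{do}(C=k_0/k_2)$, this is their second constant of motion. For any other intervention value it diverges as $s\downarrow0$.

### 4.2 FROM SCMs TO ODE

For sufficiency, we turn a sequence of SCMs into a polynomial curve, and then into a transfer function that is stable under all targets at once.

*Proof of Theorem 4.* Lemma 3 gives one direction. For the other, let positive linear SCMs converge to $\mathcal M$.

*Step 1: an analytic curve.* Each $D_I$ is the convergence set of a sequence of linear maps, so it is a subspace and $g_I$ is linear.

Start with $V_{I,0}=\mathbb R^I\times\mathbb R^m$. As long as $V_{I,k}\ne D_I$, the norm of $g_I^n|_{V_{I,k}}$ tends to infinity. Along a subsequence, these restrictions divided by their norms converge to a nonzero linear map $H_{I,k}$, which vanishes on $D_I$. Put $V_{I,k+1}=\ker H_{I,k}$. This chain reaches $D_I$ in finitely many steps. We do this for every $I$, passing to further subsequences.

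For every $\varepsilon>0$, there are then a P-matrix $T$, a matrix $N$ and numbers $\lambda_{I,k}$ such that the maps $G_I$ in (2) satisfy
$$0<\lambda_{I,k}<\varepsilon,\qquad \|\lambda_{I,k}G_I|_{V_{I,k}}-H_{I,k}\|<\varepsilon,\qquad \|G_I|_{D_I}-g_I\|<\varepsilon.\tag{4}$$
Any such choice converges to $\mathcal M$ as $\varepsilon\downarrow0$. Indeed, a point $u\notin D_I$ lies in some $V_{I,k}\setminus V_{I,k+1}$, and then $|G_Iu|\ge(|H_{I,k}u|-\varepsilon|u|)/\varepsilon\to\infty$.

These conditions are semialgebraic. We use two standard facts (Bochnak et al., 1998; van den Dries, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of small $\varepsilon>0$ is a convergent Laurent series in $\tau=\varepsilon^{1/q}$, for some integer $q\geq1$, with finitely many negative powers.

Multiplying $T$ and $N$ by a common power of $\tau$ does not change (2). We thus obtain $T(\tau),N(\tau)$, analytic at $0$, that define positive SCMs for small $\tau>0$ and converge to $\mathcal M$ as $\tau\downarrow0$.

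*Step 2: a polynomial curve.* For some integer $a\ge0$ and some $c>0$, all principal minors of $T(\tau)$ are at least $c\tau^a$ for small $\tau>0$. Let $d=2a+1$. If we change $T$ and $N$ by $O(\tau^d)$, the minors remain at least $c\tau^a/2$ for small $\tau$, and the inverses in (2) are $O(\tau^{-a})$. The solution maps then change by $O(\tau^{d-2a})=O(\tau)$, so the limit is still $\mathcal M$.

Let $T_0,N_0$ be the Taylor polynomials of degree $d-1$. Choose $\tau_1\in(0,1)$ such that $T_0$ is a P-matrix on $(0,\tau_1]$. Continue this path on $[\tau_1,1]$ by the straight segment to $\mathrm{Id}$. The segment consists of P-matrices, because
$$\det\bigl((1-\theta)P+\theta\,\mathrm{Id}\bigr)_{UU}=\sum_{S\subseteq U}(1-\theta)^{|S|}\theta^{|U\setminus S|}\det P_{SS}.$$
The continued path has the form $T_0+\tau^dR(\tau)$, with $R$ continuous on $[0,1]$. Its principal minors are at least $c'\tau^a$ on $(0,1]$, for some $c'>0$.

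Approximate $R$ uniformly by a polynomial $\tilde R$ with $\tilde R(1)=R(1)$, and put
$$\tilde T=T_0+\tau^d\tilde R,\qquad \tilde N=N_0-\tau^dN_0(1).$$
The approximation changes each minor by at most a constant times $\tau^d\sup\|R-\tilde R\|$. If it is close enough, $\tilde T$ is a P-matrix on $(0,1]$. Moreover $\tilde T(1)=\mathrm{Id}$, $\tilde N(1)=0$, and these SCMs converge to $\mathcal M$ as $\tau\downarrow0$.

*Step 3: a change of parameter.* Let $\Omega\subseteq\mathbb C$ be the complement of the nonzero roots of the principal minors of $\tilde T$. This is an open set containing $[0,1]$. Lemma 5 in the supplementary material gives a real polynomial $\omega$ that maps the closed unit disc into $\Omega$, has $\omega(-1)=1$, and vanishes on that disc exactly at $1$. Put
$$\psi(s)=\omega\Bigl(\frac{1-s}{1+s}\Bigr).$$
Then
$$\det\tilde T(\psi(s))_{UU}\ne0\qquad\text{for all }U\text{ and all }s\ne0\text{ with }\operatorname{Re}s\ge0.\tag{5}$$
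On $(0,\infty)$, the function $\psi$ is real and nonzero and tends to $1$ at infinity. It is therefore positive there, and it tends to $0$ as $s\downarrow0$.

*Step 4: the system.* The function $\psi$ is a polynomial in $\mu=1/(1+s)$, with value $1$ at $\mu=0$. Hence there are real matrices $P_k,Q_k$ with
$$\mathrm{Id}-\tilde T(\psi)=\sum_{k=1}^nP_k\mu^k,\qquad \tilde N(\psi)=\sum_{k=1}^nQ_k\mu^k .$$
Take latent vectors $h_2,\dots,h_n\in\mathbb R^p$, write $h_1=x$ and $h_{n+1}=0$, and consider
$$\dot h_k=-h_k+h_{k+1}+P_kx+Q_ke,\qquad h_k(0)=0,\qquad k=1,\dots,n.$$
The latent block is triangular with diagonal entries $-1$. The elimination in Lemma 3 gives
$$(1+s)\,\tilde T(\psi(s))\,x=(1+s)\,\tilde N(\psi(s))\,e .$$
Identity (3) holds for all complex $s\ne-1$, so (5) shows that the system is damped. By Lemma 3, it realizes the limit of these SCMs as $s\downarrow0$, which is $\mathcal M$. ∎

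### 4.3 CONSEQUENCES

The total CCMs with linear solution maps form a vector space of dimension $p(p-1)2^{p-2}+mp2^{p-1}$. Polynomial dynamics realize all of them, by Theorem 3. Linear dynamics realize very few.

**Corollary 1.** *The total CCMs realized by damped linear systems, with any number of latent variables, form a closed semialgebraic set of dimension $p(p-1+m)$. Those that are not SCMs lie in a subset of smaller dimension.*

*Proof.* The parameters $(B,\Gamma)$ of positive SCMs range over a nonempty open semialgebraic set of this dimension. The map (2) is rational in them. It is injective, since the target $\mathcal I\setminus\{j\}$ reveals row $j$. Taking the closure of a semialgebraic set adds a semialgebraic set of smaller dimension (Bochnak et al., 1998, Section 2.8). Now apply Theorem 4. ∎

**Corollary 2.** *Let a damped linear system realize a total CCM $\mathcal M$. Fix an exogenous distribution and a finite list of interventions. Suppose that their equilibria are measured with independent additive noise that has a fixed density. A test that rejects with probability at most $\alpha$ under every positive linear SCM also does so under $\mathcal M$.*

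*Proof.* Take SCMs that converge to $\mathcal M$. Their solutions converge for every $e$. By continuity of translation in $L^1$ and dominated convergence, the distributions of the measurements converge in total variation. ∎

These total CCMs also satisfy the *composition* axiom of Galles and Pearl (1998): fixing further variables at the values they would take anyway does not change the solution. This is a polynomial identity in the solution maps, so it passes to limits. It does not characterize the class.

**Example 3.** Let $p=4$, $m=0$, $v_j=(1,j)$ and $y(x)=\sum_jx_jv_j$. The kernel of $y$ is spanned by $b=(1,-2,1,0)^\top$ and $b'=(0,1,-2,1)^\top$. Consider the following total CCM.

| Target | Active constraint |
|---|---|
| $\emptyset$ | $x=0$ |
| $\{1\}$ or $\{2\}$ | $x\in\mathbb Rb$ |
| $\{3\}$ or $\{4\}$ | $x\in\mathbb Rb'$ |
| any two variables | $y(x)=0$ |
| $\mathcal I\setminus\{j\}$ | $v_j\cdot y(x)=0$ |

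The subspaces increase with the target, so composition holds.

In a positive linear SCM, let $r_i$ be row $i$ of $\mathrm{Id}-B$, and let $b_i$ be the solution under $\mathrm{do}(x_i=1)$. Then $b_i$ is a nonzero multiple of column $i$ of $(\mathrm{Id}-B)^{-1}$ (compare Hyttinen et al., 2012). Hence the five matrices $\mathrm{Id},b_1r_1,\dots,b_4r_4$ are linearly dependent. They are continuous functions of the solution maps, so the dependence persists in every total limit.

In our CCM, a combination of the $b_ir_i$ has the form
$$b(\alpha_1r_1+\alpha_2r_2)+b'(\alpha_3r_3+\alpha_4r_4).$$
It has rank at most two. It vanishes only if all $\alpha_i$ do, since any two of the $r_i$ are independent. The five matrices are therefore independent, and no damped linear system realizes this CCM. ∎

This configuration lies on one of the extra components of the incidence variety of a tetrahedron described by Babson et al. (2002, Remark 4.11).

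## 5 CONCLUSION

We have determined how much of the generality of CCMs is needed for equilibria. For damped linear dynamics, one needs exactly the positive linear SCMs and their limits. When all equilibria exist, no test based on finitely many noisy measurements has power against the whole class of linear SCMs. For nonlinear dynamics with one latent variable, one needs every determinate CCM that meets a mild regularity condition. A smaller model class for such equilibria must therefore rest on further assumptions about the dynamics.

Two questions remain open. We have not bounded the number of latent variables in Theorem 4, and we have not characterized the CCMs that nonlinear systems realize without latent variables.

## References

Agrachev, A., Baryshnikov, Y. and Sarychev, A. (2016). Ensemble controllability by Lie algebraic methods. arXiv:1603.07133.

Agrachev, A. and Caponigro, M. (2009). Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C* 26.

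Babson, E., Gunnells, P. E. and Scott, R. (2002). A smooth space of tetrahedra. *Adv. Math.* 165. arXiv:math/9910049.

Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* 33.

Blom, T., Bongers, S. and Mooij, J. M. (2019). Beyond structural causal models: causal constraints models. *UAI*. arXiv:1805.06539.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bongers, S., Blom, T. and Mooij, J. M. (2018). Causal modeling of dynamical systems. arXiv:1803.08784.

Demaine, E. D., Demaine, M. L., Minsky, Y. N., Mitchell, J. S. B., Rivest, R. L. and Pătraşcu, M. (2014). Picture-hanging puzzles. *Theory Comput. Syst.* 54.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Fisher, M. E. and Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54.

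Galles, D. and Pearl, J. (1998). An axiomatic characterization of causal counterfactuals. *Found. Sci.* 3.

Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Mather, J. N. (1971). The vanishing of the homology of certain groups of homeomorphisms. *Topology* 10.

Mooij, J. M. (2026). Causal reasoning with bipartite graphical causal models. arXiv:2608.19831.

Mooij, J. M., Janzing, D. and Schölkopf, B. (2013). From ordinary differential equations to structural causal models: the deterministic case. *UAI*.

Niederlinski, A. (1971). A heuristic approach to the design of linear multivariable interacting control systems. *Automatica* 7.

Peters, S. and Halpern, J. Y. (2021). Causal modeling with infinitely many variables. arXiv:2112.09171.

Rubenstein, P. K., Weichwald, S., Bongers, S., Mooij, J. M., Janzing, D., Grosse-Wentrup, M. and Schölkopf, B. (2017). Causal consistency of structural equation models. *UAI*.

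Rudin, W. (1976). *Principles of Mathematical Analysis*, 3rd ed. McGraw-Hill.

## Supplementary Material

### A Sets of convergence

The following is a form of the classical Hahn–Sierpiński theorem (see Kechris, 1995, Section 23). We include a proof of the version that we use.

**Lemma 4.** *Let $D\subseteq\mathbb R^k$ be $F_{\sigma\delta}$, and let $g:D\to\mathbb R^d$, $d\ge1$, be of Baire class one. There are smooth maps $\mathbb R^k\to\mathbb R^d$ that converge to $g$ on $D$ and converge nowhere else.*

*Proof.* For open sets $O_1\supseteq O_2\supseteq\cdots$, put
$$\delta_n(u)=\min\{1,\operatorname{dist}(u,\mathbb R^k\setminus O_n)\},\qquad \rho_n(t,u)=\min\{1,((t-n)\delta_n(u)-1)_+\}.$$
The functions $\rho_n$ are continuous, decrease with $n$, and vanish for $n\ge t$. The support of $\rho_n(t,\cdot)$ lies in $O_n$. For $u\in O_n$, we have $\rho_n(t,u)=1$ for all large $t$.

Let continuous maps $\gamma_n$ converge to $g$ on $D$. Cover $D$ by open balls, centred in $D$, on which $\gamma_n$ differs from its value at the centre by less than $1/n$. Gluing these values by a partition of unity gives a continuous map $\gamma_n'$ on an open set $O_n\supseteq D$, within $1/n$ of $\gamma_n$ on $D$. We may take the $O_n$ decreasing. Then
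$$H_N(u)=\sum_n\bigl(\rho_n(N,u)-\rho_{n+1}(N,u)\bigr)\gamma_n'(u)$$
is continuous on $\mathbb R^k$. For $u\in D$ and any $n$, it is eventually a convex combination of the $\gamma_j'(u)$ with $j\ge n$. Hence $H_N\to g$ on $D$.

Next write $D=\bigcap_jF_j$, where the complement of $F_j$ is a decreasing intersection of open sets. Form $s_j=\sum_n\rho_n$ from those open sets. As $t\to\infty$, the continuous function $s_j(t,u)$ is eventually a constant integer if $u\in F_j$, and it tends to infinity otherwise. The continuous functions
$$b_N(u)=\sum_j2^{-j}\max_{N\le t\le N+1}\sin^2(\pi s_j(t,u))$$
therefore tend to zero exactly on $D$.

Interleave $H_N$ with $H_N+b_Nv$, for a fixed vector $v\ne0$. This sequence converges exactly on $D$, with limit $g$. Finally, approximate its $n$th term within $1/n$ by a smooth map. ∎

### B Mapping a disc close to a segment

**Lemma 5.** *For every open $\Omega\subseteq\mathbb C$ containing $[0,1]$, there is a real polynomial $\omega$ that maps the closed unit disc into $\Omega$, has $\omega(-1)=1$, and vanishes on that disc exactly at $1$.*

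*Proof.* For $0<r<1$, the function
$$k(z)=\frac{\operatorname{artanh}(rz)}{\operatorname{artanh}r}$$
is odd, holomorphic and injective for $|z|<1/r$. Its Taylor coefficients are nonnegative and $k(1)=1$. On the closed unit disc, $|k|\le1$ and $|\operatorname{Im}k|\le\pi/(4\operatorname{artanh}r)$. For $r$ close to $1$, the function $(1-k)/2$ therefore maps this disc into $\Omega$.

Let $k_n$ be the Taylor polynomials of $k$, and put $\omega_n=(1-k_n/k_n(1))/2$. Then $\omega_n(1)=0$ and $\omega_n(-1)=1$. Moreover, $\omega_n\to(1-k)/2$ locally uniformly for $|z|<1/r$. Consequently $\omega_n(z)/(z-1)$ converges uniformly on the closed unit disc, and its limit has no zeros because $k$ is injective. Any sufficiently large $n$ gives the required polynomial. ∎
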